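# The Price of the Dynamic Game in Distributionally Robust Convex Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Distributionally robust control often models the disturbances as independent, with unknown laws in an ambiguity set, but computes the controller from a dynamic game in which an adversary selects each law after observing the past. We determine how conservative this substitution can be for affine dynamics, convex costs, and convex ambiguity sets with bounded support. We first give a one-stage condition that is necessary and sufficient for the game value of one ambiguity set to be at most the independent-disturbance value of another in every such problem. We then show that, for nested confidence sets in $\mathbb R^l$, the game costs no more than multiplying independent disturbances by $\pm(2l+1)$, whatever the horizon and the state dimension. This constant is optimal. For general ambiguity sets and horizon $T$, a factor $O(l^2\log(lT))$ suffices, and for $l=1$ the worst-case factor is $\Theta(\log T/\log\log T)$. The lower bounds use systems whose state dimension grows with the horizon.**

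## I. Introduction

Yang [1] considers a system driven by independent disturbances whose laws are known only through probability bounds on nested confidence sets [2]. To obtain a Bellman equation, he lets an adversary choose each law as a function of the history. The resulting cost bound is tight against that adversary. However, the adversary produces dependent disturbances, which the model excludes. The same substitution is common throughout the field, because the problem with independent disturbances has no Bellman equation in general [3], [4].

The two formulations agree in some cases, such as inventory control with known mean and support [5]. Xin and Goldberg [4] show that they can differ when the variance is also specified, and they give sufficient conditions for time consistency. Related work compares static and nested risk measures on scenario trees [6] and characterizes the uncertainty sets that admit dynamic programming in finite robust Markov decision processes [7]. We know of no earlier characterization, or sharp bound, for the gap over all convex control problems.

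The natural tool would be a decoupling inequality, which compares an adapted sequence with a conditionally independent one [8]. Such inequalities fail for general convex functions even on the line [9], and they fail for norms when the dimension is unrestricted [10]. Our positive results use instead the geometry of the ambiguity set.

We make three contributions, all for affine dynamics, convex costs, and convex ambiguity sets with bounded support.

1. We characterize when an adaptive adversary with one ambiguity set is never worse than an independent adversary with another (Theorem 1). In particular, the game is exact in all convex problems only when it reduces to ordinary stochastic control or to ordinary worst-case control.
2. For the confidence sets of [1], multiplying the disturbance by $\pm(2l+1)$ pays for adaptivity at every horizon, and no smaller constant does (Theorem 2). The game value is then bounded above and below by the values of one stochastic and one worst-case problem, taken at two scales.
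3. For general sets there is no uniform constant, even for $l=1$, but the required factor is at most logarithmic in the horizon. We find its exact worst-case order for $l=1$ (Theorem 3).

We use several known ideas: Strassen's coupling theorem [11], the greedy property of laminar constraints [12], maximum-determinant (Auerbach) bases, and the Johnson bound from list decoding [13]. Our dominating law is analogous to the least favorable laws of Huber and Strassen [14]. Maxima over paths in a tree have been used before to separate adaptive from non-adaptive strategies [10], [15].

Section II defines the two formulations, and Section III proves the comparison theorem. Sections IV and V treat confidence sets and general ambiguity sets. Section VI applies the results to inventory control.

We write $h_M(y):=\max_{m\in M}y^\top m$, and $\mathcal P(M)$ for the Borel probability measures on $M$. If $w\sim\mu$, then $\hat\mu$ is the law of $w$ multiplied by an independent uniform sign. A law $\mu$ is below $\nu$ in *convex order* if $\int\phi\,d\mu\le\int\phi\,d\nu$ for all convex $\phi$. By [11], this holds if and only if $w=\mathbb E[w'\mid w]$ for some coupling of $w\sim\mu$ and $w'\sim\nu$.

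## II. Problem Setup

### A. Convex Problems and Ambiguity Sets

Consider the system $x_{t+1}=f_t(x_t,u_t,w_t)$, with $w_t\in\mathbb R^l$, a given initial state $x_0$, and cost $\sum_{t=0}^{T-1}r_t(x_t,u_t)+q(x_T)$. The state and the control may have any finite dimension. We call this a *convex problem* if the following holds.

**Assumption 1.** *The maps $f_t$ are affine. The functions $r_t$ and $q$ are convex and lower semicontinuous, with values in $[0,\infty]$. Moreover, $r_t(x,u)\ge c_1|u|-c_2(1+|x|)$ for some $c_1,c_2>0$.*

Infinite costs encode constraints. Thus, up to additive constants in the costs, this covers Assumptions 1 and 2 of [1]. The growth condition makes states and controls integrable whenever the disturbances are bounded and the expected cost is finite.

An *ambiguity set* is a nonempty convex set $\mathbb D\subset\mathcal P(\mathbb R^l)$ whose members are supported in a common compact set. Its weak closure $\bar{\mathbb D}$ is compact. The means of the laws in $\bar{\mathbb D}$ form a compact convex set $M(\mathbb D)$.

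For $K>0$, let $K\mathbb D$ be the convex hull of the laws of $Kw$ and $-Kw$, where $w\sim\mu\in\mathbb D$. If $\mathbb D$ is invariant under $w\mapsto-w$, this is ordinary scaling.

### B. Independent and Adaptive Adversaries

A policy $\pi$ chooses $u_t$ as a Borel function of $w_0,\dots,w_{t-1}$ and an independent random seed. The value with independent disturbances is

$$V^{\rm ind}(\mathbb D):=\inf_\pi\ \sup_{\mu_0,\dots,\mu_{T-1}\in\mathbb D}\ \mathbb E^\pi_{\mu_0\otimes\cdots\otimes\mu_{T-1}}\Big[\sum_t r_t(x_t,u_t)+q(x_T)\Big].$$

The game value is $V^{\rm ad}(\mathbb D):=v_0(x_0)$, where $v_T=q$ and

$$v_t(x)=\min_u\Big[r_t(x,u)+\sup_{\mu\in\mathbb D}\int v_{t+1}(f_t(x,u,w))\,d\mu(w)\Big].\tag{1}$$

Stochastic and worst-case control are the special cases $V^{\rm sto}(\nu):=V^{\rm ad}(\{\nu\})$ and $V^{\rm rob}(M):=V^{\rm ad}(\mathcal P(M))$.

We use the following standard consequences of backward induction [16]. Each $v_t$ is convex and lower semicontinuous, and (1) has a Borel minimizer. The resulting policy has expected cost at most $V^{\rm ad}(\mathbb D)$ against every adversary, so $V^{\rm ind}(\mathbb D)\le V^{\rm ad}(\mathbb D)$. Equality holds for singletons. Finally, $V^{\rm sto}$ is lower semicontinuous on $\bar{\mathbb D}$.

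**Lemma 1.** *For every convex problem and every $\nu\in\bar{\mathbb D}$,*
$$\max\{V^{\rm sto}(\nu),\,V^{\rm rob}(M(\mathbb D))\}\le V^{\rm ind}(\mathbb D).$$

*Proof.* The first bound is immediate for $\nu\in\mathbb D$ and extends by lower semicontinuity.

For the second, fix a policy with finite worst-case cost and a number $\gamma<V^{\rm rob}(M(\mathbb D))$. The means $\bar x_t,\bar u_t$ of its state and control depend only on $\mu_0,\dots,\mu_{t-1}$. The means of laws in $\mathbb D$ are dense in $M(\mathbb D)$, and $v^{\rm rob}_{t+1}$ is lower semicontinuous. By (1), we can therefore choose the laws successively so that $\sum_{s<t}r_s(\bar x_s,\bar u_s)+v_t^{\rm rob}(\bar x_t)>\gamma$ for every $t$. By Jensen's inequality, the expected cost exceeds $\gamma$. □

## III. An Exact Comparison Theorem

### A. The One-Stage Condition

**Theorem 1.** *Let $\mathbb D,\mathbb D'$ be ambiguity sets on $\mathbb R^l$, and put $M:=M(\mathbb D')$. The following are equivalent.*

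- (i) *$V^{\rm ad}(\mathbb D)\le V^{\rm ind}(\mathbb D')$ for every convex problem.*
- (ii) *There are $\alpha\in[0,1]$ and $\nu\in\bar{\mathbb D}'$ such that, for each $\mu\in\mathbb D$, some random vectors $w\sim\mu$, $m\in M$ and $w'\sim\nu$ satisfy*
$$w=\mathbb E[\alpha m+(1-\alpha)w'\mid w].\tag{2}$$
- (iii) *There are $\alpha\in[0,1]$ and $\nu\in\bar{\mathbb D}'$ such that, for every convex problem,*
$$V^{\rm ad}(\mathbb D)\le\alpha V^{\rm rob}(M)+(1-\alpha)V^{\rm sto}(\nu).\tag{3}$$

Terms of weight zero are omitted in (3). Note that $\alpha$ and $\nu$ do not depend on the system, the costs, or the horizon.

**Corollary 1.** *The equality $V^{\rm ad}(\mathbb D)=V^{\rm ind}(\mathbb D)$ holds for every convex problem if and only if $\bar{\mathbb D}$ has a greatest element $\nu$ in convex order, or every law in $\mathbb D$ is supported on $M(\mathbb D)$. The common value is then $V^{\rm sto}(\nu)$ or $V^{\rm rob}(M(\mathbb D))$, respectively.*

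*Proof.* The two cases give (ii) with $\mathbb D'=\mathbb D$ and $\alpha=0$ or $\alpha=1$. The values follow from (3) and Lemma 1.

Conversely, suppose that (ii) holds. If $\alpha=0$, we are in the first case. Otherwise, let $\delta(w)$ be the distance from $w$ to $M$. By (2), $\int\delta\,d\mu\le(1-\alpha)\int\delta\,d\nu$ for all $\mu\in\mathbb D$, and hence for $\mu=\nu$. All these integrals therefore vanish. □

### B. Sufficiency

*Proof of (ii)⇒(iii)⇒(i).* We show by backward induction that

$$v_t(\alpha x'+(1-\alpha)x'')\le\alpha v^{\rm rob}_t(x')+(1-\alpha)v^{\rm sto}_t(x'').$$

At $t=T$ this is the convexity of $q$. At stage $t$, let $u'$ and $u''$ be optimal for the two problems on the right. Put $(x,u):=\alpha(x',u')+(1-\alpha)(x'',u'')$. For $\mu\in\mathbb D$, (2) gives

$$f_t(x,u,w)=\mathbb E[\alpha f_t(x',u',m)+(1-\alpha)f_t(x'',u'',w')\mid w].$$

By Jensen's inequality and the induction hypothesis, $\int v_{t+1}(f_t(x,u,w))\,d\mu$ is at most

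$$\alpha\sup_{m\in M}v^{\rm rob}_{t+1}(f_t(x',u',m))+(1-\alpha)\int v^{\rm sto}_{t+1}(f_t(x'',u'',w'))\,d\nu(w').$$

The convexity of $r_t$ completes the induction. Taking $x'=x''=x_0$ gives (3), and Lemma 1 gives (i). □

### C. A Cost Function Built from a Code

For a finitely supported law $\rho$, let $\Gamma(\rho,\nu)$ be the largest value of $\mathbb E[y^\top w]$ over couplings of $y\sim\rho$ and $w\sim\nu$. Suppose that $\rho$ is supported on a finite set $Y$, that $\nu$ is supported on a compact convex set $W$, and that $|y^\top w|\le1$ on $Y\times W$. Kantorovich duality states that

$$\Gamma(\rho,\nu)=\min\Big\{\int c\,d\rho+\int\phi\,d\nu:\ y^\top w\le c(y)+\phi(w)\text{ on }Y\times W\Big\},\tag{4}$$

where $\phi$ is continuous. Thus $\Gamma(\rho,\cdot)$ is concave and upper semicontinuous. We may take $|c|\le1$ and $|\phi|\le2$. To see this, normalize $\min_W\phi=0$, and then replace $c$ and $\phi$ in turn by their smallest feasible values.

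The next lemma constructs a cost that rewards an adversary for following labels that encode the past. An independent adversary can anticipate the labels for only a few histories.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Let $Y,W$ be as above, and let $\rho_1,\dots,\rho_J$ be laws on $Y$ with average $\bar\rho$. Fix an integer $D\ge1$, $\epsilon\in(0,1)$, and $\Lambda\ge(2JD|Y|/\epsilon)^{c_0}$. Divide time into $D$ consecutive phases of lengths*
$$n_i\ge\Lambda(1+n_1+\dots+n_{i-1}),$$
*and put $\omega_t:=1/(Dn_i)$ in phase $i$. Then there are labels $j_t\in\{1,\dots,J\}$, each a function of the symbols $y_s\in Y$ of earlier phases, and a nonempty set $\mathcal Y$ of sequences in $Y$, such that*
$$\Phi(w):=\max_{y\in\mathcal Y}\sum_t\omega_t\,y_t^\top w_t$$
*has the following properties.*

- (a) *Let $(y_t,w_t)\in Y\times W$ be an adapted process. Suppose that, given the past, $y_t$ has law $\rho_{j_t}$ and $y_t^\top w_t$ has mean $G_{j_t}$, where $G_1,\dots,G_J\in[-1,1]$. Then $\mathbb E\Phi(w)\ge\frac1J\sum_jG_j-3\epsilon$.*
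- (b) *Let $w_t\in W$ be independent, with means in a compact set $M\subset W$. Let $\nu_i$ be the average of their laws in phase $i$, and put $B:=\int\max_{w\in W}|y^\top w|\,d\bar\rho(y)$. Then*
$$\mathbb E\Phi(w)\le\frac1D\sum_{i=1}^D\max\Big\{\int h_M\,d\bar\rho,\ \frac1J\sum_j\Gamma(\rho_j,\nu_i)\Big\}+\frac{2B}D+5\epsilon.$$

*Proof.* A *node* of phase $i$ is a sequence of symbols indexed by the earlier phases. The number $N_i$ of such nodes satisfies $\log N_i\le n_i\log|Y|/\Lambda$.

We use three union bounds. Each involves at most $\Lambda N_i^2$ deviations of averages over phase $i$. By Hoeffding's inequality, each deviation has probability at most $2e^{-n_i/\sqrt\Lambda}$ when $c_0$ is large. Each union then has probability at most $2D\Lambda e^{-\sqrt\Lambda/2}<\epsilon$.

Assign to every node $v$ an independent, uniformly random word $(j_t(v))$, indexed by its phase. By the first union bound, we can fix the words so that:

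- the label frequencies of each word are within $\epsilon/2$ of uniform in $\ell_1$;
- the words of distinct nodes of a phase agree in at most a fraction $1/J+\eta$ of their positions, where $\eta:=\epsilon^2/(8J)$.

Let $\mathcal Y$ consist of the sequences for which, in every phase, the empirical law of $(j_t,y_t)$ is within $\epsilon$ of $\rho_j(y)/J$ in $\ell_1$. By the second union bound, a sequence drawn successively from the laws $\rho_{j_t}$ lies in $\mathcal Y$ with probability at least $1-\epsilon$. In particular, $\mathcal Y$ is nonempty. In the setting of (a), we obtain $\mathbb E\Phi(w)\ge\mathbb E\sum_t\omega_tG_{j_t}-2\epsilon$. The frequency condition now gives (a).

For (b), let $(c_{ij},\phi_{ij})$ be optimal in (4) for $(\rho_j,\nu_i)$. In phase $i$, define arrays indexed by $(t,j)$:
$$g(t,j):=\mathbb E\phi_{ij}(w_t),\qquad\chi_v(t,j):=\mathbf 1\{j_t(v)=j\}-1/J.$$
Call $v$ *exceptional* if $\langle g,\chi_v\rangle>\epsilon n_i$. This property does not depend on the realization of $w$. We have $\|g\|^2\le4Jn_i$, $\|\chi_v\|^2\le n_i$, and $\langle\chi_v,\chi_{v'}\rangle\le\eta n_i$ for $v\ne v'$. If there are $L$ exceptional nodes, Cauchy–Schwarz gives
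$$L^2\epsilon^2\le4J(L+L^2\eta).$$
Hence each phase has at most $8J/\epsilon^2$ exceptional nodes.

By the third union bound, both of the following hold with probability at least $1-\epsilon$.

- For every node $v$ of every phase $i$, the phase average of $\phi_{i,j_t(v)}(w_t)$ exceeds its mean by at most $\epsilon$.
- For every exceptional node $(y_t)$, the average of $y_t^\top(w_t-\mathbb Ew_t)$ over each earlier phase is at most $\epsilon$.

On this event, take any $y\in\mathcal Y$. Let $k$ be the last phase in which its node is exceptional, with $k=0$ if there is none. We bound the average of $y_t^\top w_t$ over phase $i$.

For $i<k$, the second property bounds it by $\int h_M\,d\bar\rho+2\epsilon$. For $i=k$, it is at most $B+\epsilon$. For $i>k$, we use $y_t^\top w_t\le c_{i,j_t}(y_t)+\phi_{i,j_t}(w_t)$. Since the node is not exceptional, the first property and the definition of $\mathcal Y$ give the bound $\frac1J\sum_j\Gamma(\rho_j,\nu_i)+3\epsilon$.

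Each maximum in (b) is at least $-B\ge-1$, and $\Phi\le1$. Thus phase $k$ adds at most $2B/D$, and the complementary event adds at most $2\epsilon$. □

### D. Necessity

*Proof of (i)⇒(ii).* Suppose that (ii) fails. Fix $(\alpha,\nu)$, and take $\mu\in\mathbb D$ for which (2) is impossible.

As the joint law of $(w,m,w')$ varies, the right side of (2) ranges over a convex, uniformly bounded subset of $L^2(\mu;\mathbb R^l)$. This subset is weakly compact, because the joint laws form a compact set and pairing with a continuous function of $w$ is continuous in the joint law. It does not contain the identity map, so some $g\in L^2(\mu;\mathbb R^l)$ strictly separates the two. By approximation, we may assume that $g$ takes finitely many values. If $\rho$ is the law of $g(w)$, then

$$G:=\int g(w)^\top w\,d\mu>\alpha\int h_M\,d\rho+(1-\alpha)\Gamma(\rho,\nu).\tag{5}$$

Call $(\mu,g)$ a *test*, and let $F(\alpha,\nu)$ be the right side of (5) minus $G$. This function is bounded and upper semicontinuous. By compactness, there are finitely many tests and $\gamma>0$ with $\min_jF_j\le-\gamma$ on $[0,1]\times\bar{\mathbb D}'$.

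Each $F_j$ is concave in the variables $(\alpha,(1-\alpha)\nu)$. Hence the vectors lying below some $(F_j(\alpha,\nu))_j$ form a convex set, which misses the open orthant $\{z:\min_j z_j>-\gamma\}$. Separation gives a probability vector $\lambda$ with $\sum_j\lambda_jF_j\le-\gamma$ everywhere. Approximate $\lambda$ by a rational vector and repeat the tests accordingly. Taking $\alpha=1$ and $\alpha=0$, we obtain

$$\frac1J\sum_{j=1}^JG_j>\max\Big\{\int h_M\,d\bar\rho,\ \max_{\nu\in\bar{\mathbb D}'}\frac1J\sum_j\Gamma(\rho_j,\nu)\Big\}.\tag{6}$$

Let $W$ be a ball supporting both ambiguity sets. Rescale all $g_j$ by a common factor and apply Lemma 2. Consider an uncontrolled system whose state stores the past disturbances, with terminal cost $(1+\Phi)_+$. This cost equals $1+\Phi$ on $W^T$.

The adaptive adversary draws $w_t$ from the law of test $j_t$ and records $y_t=g_{j_t}(w_t)$. Part (a) applies to this adversary, while part (b) applies to every independent adversary using $\mathbb D'$. For large $D$ and small $\epsilon$, (6) gives $V^{\rm ad}(\mathbb D)>V^{\rm ind}(\mathbb D')$. □

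## IV. Nested Confidence Sets

### A. The Optimal Constant

We now consider the ambiguity set

$$\mathbb D=\{\mu\in\mathcal P(\mathbb R^l):\ \mu(\mathcal C^i)\in[\underline p^i,\overline p^i],\ i=1,\dots,N\}.\tag{7}$$

**Assumption 2.** *The set (7) is nonempty. Any two of the Borel sets $\mathcal C^i$ are nested or disjoint. The set $\mathcal C^N$ is compact, and $\underline p^N=1$.*

This includes the conic confidence sets of [1].

**Theorem 2.** *Suppose that Assumption 2 holds. Then every convex problem satisfies*
$$V^{\rm ind}(\mathbb D)\le V^{\rm ad}(\mathbb D)\le V^{\rm ind}((2l+1)\mathbb D).\tag{8}$$
*For every $l$, the constant $2l+1$ cannot be decreased, even for two polyhedral confidence sets symmetric about the origin.*

Suppose in addition that $\mathbb D$ is invariant under reflection, $x_0=0$, the dynamics are linear, and the costs are positively homogeneous of degree $d$. Then $V^{\rm ind}(K\mathbb D)=K^dV^{\rm ind}(\mathbb D)$. The Markov policy obtained from (1) is therefore within a factor $(2l+1)^d$ of the best history-dependent policy for independent disturbances.

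### B. A Dominating Law

Let $\mathcal F$ be the cone of even convex functions $\phi:\mathbb R^l\to\mathbb R$ with $\phi(0)=0$. These are nonnegative and satisfy $c\phi(w)\le\phi(cw)$ for $c\ge1$. We say that $\mu$ is *$K$-dominated* by $\nu$ if
$$\int\phi(w)\,d\mu\le\int\phi(Kw)\,d\nu\qquad\forall\phi\in\mathcal F.$$
By Strassen's theorem, this means that $z=\mathbb E[Kz'\mid z]$ for some coupling of $z\sim\hat\mu$ and $z'\sim\hat\nu$.

**Lemma 3.** *Let $\mathbb D$ be any ambiguity set, and let $L:\mathcal F\to\mathbb R$ be positively homogeneous. Suppose that every finite family in $\mathcal F$ satisfies*
$$\sum_jL(\phi_j)\le\sup_{\mu\in\mathbb D}\int\sum_j\phi_j(Kw)\,d\mu.$$
*Then some $\nu\in\bar{\mathbb D}$ satisfies $L(\phi)\le\int\phi(Kw)\,d\nu$ for all $\phi\in\mathcal F$.*

*Proof.* Apply the hypothesis to $(\lambda_j\phi_j)$, with $\lambda$ in the simplex. The minimax theorem gives one $\nu$ that works for the whole finite family. The compactness of $\bar{\mathbb D}$ gives one that works for all of $\mathcal F$. □

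**Proposition 1.** *Under Assumption 2, some $\nu\in\bar{\mathbb D}$ $l$-dominates every $\mu\in\mathbb D$.*

*Proof.* Fix $\phi_1,\dots,\phi_J\in\mathcal F$, and put $\psi(w):=\sum_j\phi_j(lw)$. The confidence sets partition $\mathcal C^N$ into nonempty cells. Let $s_i$ be the supremum of $\psi$ on cell $i$, and number the cells so that $s_1\le s_2\le\cdots$.

The admissible vectors of cell probabilities form a polytope $P$. It is defined by bounds on sums over a family of nested or disjoint index sets, which we take to include the singletons. Let $p^\star$ maximize $\sum_i i\,p_i$ over $P$. We claim that

$$\sum_ip_i\,g(s_i)\le\sum_ip_i^\star g(s_i)\quad\text{for all }p\in P\text{ and nondecreasing }g.\tag{9}$$

View $p-p^\star$ as a flow on the inclusion tree, and decompose it into leaf-to-leaf paths that follow the direction of the flow. Each path transfers mass from one cell to another. Applied alone to $p^\star$, it leaves every constrained sum between its values at $p^\star$ and $p$, so it is feasible. By the choice of $p^\star$, each transfer goes to a smaller index. This proves (9).

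For $s\ge s_1$, let $g_j(s)$ be the maximum of $\phi_j$ on the compact set $B_s:=\{w\in\mathcal C^N:\psi(w)\le s\}$. Choose a basis $e_1,\dots,e_k\in B_s$ of its linear span with the largest absolute determinant. By Cramer's rule, all points of $B_s$ have coordinates in $[-1,1]$ in this basis. Since $k\le l$, convexity and evenness give $g_j(s)\le\frac1l\sum_i\phi_j(le_i)$. Summing over $j$ yields $\sum_jg_j(s)\le s$.

Each $g_j$ is nondecreasing. Thus, by (9),

$$\sum_j\sup_{\mu\in\mathbb D}\int\phi_j\,d\mu\le\sum_ip_i^\star\sum_jg_j(s_i)\le\sum_ip_i^\star s_i\le\sup_{\mu\in\mathbb D}\int\psi\,d\mu.$$

Apply Lemma 3 with $L(\phi)=\sup_{\mu\in\mathbb D}\int\phi\,d\mu$. □

### C. Proof of Theorem 2

Let $w\sim\mu\in\mathbb D$ have mean $m$. Let $z$ equal $w$ or the negative of an independent copy of $w$, each with probability $1/2$. Then

$$z\sim\hat\mu,\qquad w=m+2\,\mathbb E[z\mid w].\tag{10}$$

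Proposition 1 now gives $z'\sim\hat\nu$ with $w=\mathbb E[m+2lz'\mid w]$. For $K=2l+1$, we have $Km\in M(K\mathbb D)$, and the law of $Kz'$ lies in the closure of $K\mathbb D$. Thus (2) holds for $\mathbb D'=K\mathbb D$ with $\alpha=1/K$. This proves (8).

For optimality, let $\mathcal C^2$ be the unit $\ell_1$ ball, with probability one. Let $\mathcal C^1=\{0\}$ have probability at least $1-p$, where $0<p\le1/(2l)$. Suppose that $V^{\rm ad}(\mathbb D)\le V^{\rm ind}(K\mathbb D)$ for all convex problems. By Theorem 1, there are $a,b\ge0$ with $a+b=K$, and $\nu\in\mathbb D$, such that every $\mu\in\mathbb D$ admits a representation
$$w=\mathbb E[am+bw'\mid w],\qquad\|m\|_1\le p,\quad w'\sim\nu.$$

Take $\mu=(1-p)\delta_0+p\delta_e$, where $e$ is a vertex of $\mathcal C^2$. Pairing the representation with $e$, and then with $e\mathbf 1\{w=e\}$, gives
$$p\le ap+b\,\mathbb E[e^\top w'],\qquad p\le ap^2+b\,\mathbb E(e^\top w')_+.$$
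Average over the $2l$ vertices and use $\mathbb E\|w'\|_1\le p$. We obtain $a\ge1$ and $b\ge2l(1-ap)$. Hence $K\ge2l+1-2lp$, and $p$ can be arbitrarily small. □

The constant depends on the confidence-set structure. Consider instead the laws on $[-R,R]$ with mean zero and variance at most one, where $R>1$. For $1/2\le s\le R/2$, the law with mass $1/(8s^2)$ at each of $\pm2s$, and the rest at zero, has $\mathbb E(|w|-s)_+=1/(4s)$. If a factor $K$ works for all convex problems, Theorem 1 gives a single $w'$ with $\mathbb E|w'|^2\le1$ and $\mathbb E(K|w'|-s)_+\ge1/(4s)$ throughout this range. Integration gives $K^2\ge\frac12\log R$.

## V. General Ambiguity Sets

**Theorem 3.** *There are absolute constants $c,c'>0$ with the following properties.*

- (a) *For every ambiguity set on $\mathbb R^l$ and every convex problem with horizon $T\ge3$, we have $V^{\rm ad}(\mathbb D)\le V^{\rm ind}(K\mathbb D)$ whenever $K\ge cl^2\log(lT)$. If $l=1$, it suffices that $K\ge c\log T/\log\log T$.*
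- (b) *For every sufficiently large $T$, there are an ambiguity set of symmetric laws on $\mathbb R$ and a convex problem with horizon $T$ such that $V^{\rm ad}(\mathbb D)>V^{\rm ind}(K\mathbb D)$ for all $K\le c'\log T/\log\log T$.*

### A. Frequent and Rare Values

Put $b:=\lceil2\log_2(10lT)\rceil$ and $J:=b+\lceil\log_2l\rceil$. A *mark* is either $0$ or a triple $(k,i,\pm)$ with $k>b$ and $1\le i\le l$. Let $p$ be the law on marks with $p(k,i,\pm)=2^{-k}$ and $p(0)=1-2l2^{-b}$.

**Lemma 4.**

- (a) *There are a symmetric Borel set $S$ and $\nu\in\bar{\mathbb D}$ such that, for every $\mu\in\mathbb D$, we have $\mu(S^c)\le2^{-b}$ and the law of $w\mathbf 1_S(w)$ is $K_1$-dominated by $\nu$. Here $K_1=2l^2J$. If $l=1$, we may take $K_1=O(J/\log J)$.*
- (b) *Let $\eta$ be a compactly supported law with $\eta(w\ne0)\le2^{-b}$. There is a bounded map $\xi$ from marks to $\mathbb R^l$, odd in the sign and with $\xi(0)=0$, whose law under $p$ $1$-dominates $\eta$ and is $4l^2$-dominated by $\eta$.*

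*Proof.* Let $\mathbb S$ be $\mathbb D$ or $\{\eta\}$. For $k\ge1$, we first construct uniformly bounded vectors $e_{k1},\dots,e_{kl}$ such that $P_k:=\{\sum_ic_ie_{ki}:|c_i|\le1\}$ satisfies $\mu(P_k^c)\le l2^{-k}$ for all $\mu\in\mathbb S$, and

$$\sup_{\mu\in\mathbb S}\mu(\phi>s)>2^{-k}\quad\text{whenever }\phi\in\mathcal F,\ 0\le s<\phi(e_{ki}).\tag{11}$$

The set $A:=\{y:\mu(|y^\top w|>1)\le2^{-k}\ \forall\mu\in\mathbb S\}$ is closed and contains a fixed ball about zero. Choose $y_1,\dots,y_l$ with the largest absolute determinant in $A\cap\{|y|\le n\}$, and let $(e_i)$ be the dual basis. Its parallelepiped is $\{w:\max_i|y_i^\top w|\le1\}$, whose complement has probability at most $l2^{-k}$. Cramer's rule gives $|y^\top e_i|\le1$ for $y\in A$ with $|y|\le n$, so the $e_i$ stay bounded.

Let $(e_{ki})$ be a subsequential limit as $n\to\infty$. The probability bound persists by Fatou's lemma, and $|y^\top e_{ki}|\le1$ for all $y\in A$. If $0\le s<\phi(e_{ki})$, separation gives $y$ with $|y^\top w|\le1$ on $\{\phi\le s\}$ and $y^\top e_{ki}>1$. Then $y\notin A$, which proves (11).

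On $P_k$, we have $\phi\le\frac1l\sum_i\phi(le_{ki})$. The points whose first containing set is $P_k$ have probability at most $2l2^{-k}$. Their contribution to $\int\phi\,d\mu$ is therefore at most
$$L_k(\phi):=2^{1-k}\sum_i\phi(le_{ki}).$$

For (a), put $S:=P_1\cup\dots\cup P_J$ and $L:=\sum_{k\le J}L_k$. By (11) and Markov's inequality,
$$L(\phi)\le2lJ\sup_{\mu\in\mathbb D}\int\phi(lw)\,d\mu\le\sup_{\mu\in\mathbb D}\int\phi(2l^2Jw)\,d\mu.$$
Since $L$ is linear, Lemma 3 applies.

For (b), (11) with $\phi=|\cdot|$ shows that $e_{ki}=0$ for $k\le b$. Put $\xi(k,i,\pm):=\pm le_{ki}$. Then $\int\phi\,d\eta\le\sum_kL_k(\phi)=\mathbb E_p\phi(\xi)$. Write $\psi(w):=\phi(lw)$. By (11), for each $i$,
$$\sum_k2^{-k}\psi(e_{ki})=\int_0^\infty\sum_{k:\psi(e_{ki})>s}2^{-k}\,ds\le2\int\psi\,d\eta.$$
Hence $\mathbb E_p\phi(\xi)\le4l\int\psi\,d\eta\le\int\phi(4l^2w)\,d\eta$.

It remains to improve (a) for $l=1$, where $S=[-a,a]$. Define
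$$H_\mu(s):=\max\Big\{\int|w|\,d\mu':0\le\mu'\le\mu,\ \mu'(\mathbb R)\le s\Big\},\qquad H:=\sup_{\mu\in\mathbb D}H_\mu.$$
Each $H_\mu$ is nondecreasing and concave, so $H(2s)\le2H(s)$. By (11), $H(2^{-J})\ge2^{-J}a$. Choose $\mu_k\in\mathbb D$ with $H_{\mu_k}(2^{-k})\ge H(2^{-k})/2$. With $d:=\lfloor\log_2J\rfloor$, set
$$\nu:=\frac1{2J}\sum_{k=1}^J\mu_k+\frac1{2d}\sum_{k=1}^d\mu_k.$$

For $k\le d$, the second sum gives $H_\nu(2^{-k})\ge H(2^{-k})/(4d)$. For $d<k\le J$, combine the maximizing submeasures of $\mu_{k-d+1},\dots,\mu_k$ from the first sum. Their weighted mass is at most $2^{-k}$, so $H_\nu(2^{-k})\ge dH(2^{-k})/(4J)$.

Thus $H\le K_1H_\nu$ on $[2^{-J},1]$, with $K_1:=8\max\{d,J/d\}$. For $s<2^{-J}$, concavity gives $sa\le K_1H_\nu(s)$. Consequently, the law $\mu_S$ of $w\mathbf 1_S(w)$ satisfies $H_{\mu_S}\le K_1H_\nu$ on $[0,1]$. This is the quantile criterion for the increasing convex order of the absolute values [17], and hence for $K_1$-domination. □

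### B. Proof of the Upper Bound

Let $K\ge1+2K_1+64l^2$. Fix a policy $\pi$ with finite worst-case cost $V$ over independent disturbances with laws in $K\mathbb D$. We prove that $V^{\rm ad}(\mathbb D)\le V$.

Let $V_0$ be the optimal cost with zero disturbance. By Jensen's inequality, $\pi$ has expected cost at least $V_0$ under every bounded disturbance sequence with zero means, independent or not. In particular, $V_0\le V$.

Consider an adversary whose choice $\mu_t(w_0,\dots,w_{t-1})$ takes finitely many values in $\mathbb D$. We run five auxiliary copies of the system. Their stage-$t$ disturbances $w_t^s$ are generated from $w_0,\dots,w_t$ and random seeds independent of $w$, with a fresh seed for every draw. First generate $z_t$ from $w_t$ as in (10), using $\mu_t$.

*Copy 0.* Let $w_t^0$ be $K$ times a fresh sample from $\mu_t$, and use $\pi$. Given the whole sequence $w$, these disturbances are independent with laws in $K\mathbb D$. The expected cost is at most $V$.

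*Copy 1.* By Lemma 4(a), generate $w_t^1$ from $z_t$ with conditional mean $(K/K_1)z_t\mathbf 1_S(z_t)$, so that $w_t^1/K$ has law $\hat\nu$ given the past. These disturbances are i.i.d. Use the optimal stochastic policy for them. Its cost is at most $V$ by Lemma 1.

*Copies 2 and 3.* These share the rare values, and both use $\pi$. We generate marks $a_t$ recursively. Given $\mathbf a=(a_0,\dots,a_{t-1})$, the law of $w_t$ is a finite mixture $\mu_{\mathbf a}\in\mathbb D$. Apply Lemma 4(b) to the conditional law of $z_t\mathbf 1_{S^c}(z_t)$, obtaining a map $\xi_{\mathbf a}$. Draw $a_t$ from $(\mathbf a,z_t)$ so that it has law $p$ given $\mathbf a$, and
$$\mathbb E[\xi_{\mathbf a}(a_t)\mid\mathbf a,z_t]=z_t\mathbf 1_{S^c}(z_t).$$
The marks are thus i.i.d.

The law of $\xi_{\mathbf a}$ is $4l^2$-dominated by $\mu_{\mathbf a}$. Hence there are laws $\kappa_{\mathbf a}(a,\cdot)$, with means $K\xi_{\mathbf a}(a)/(4l^2)$, such that
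$$\nu_{\mathbf a}:=\sum_ap(a)\kappa_{\mathbf a}(a,\cdot)\in K\mathbb D.$$

The *load* of a sequence of marks is the sum of $k$ over its nonzero marks $(k,i,\pm)$. At stage $t$, the copy whose received marks have the smaller load is *active*, with ties resolved in favor of copy 2. The active copy receives $a_t^s=a_t$, and the other receives $a_t^s=0$.

Each copy also keeps a record $\mathbf h_t^s$ of length $t$, initially empty. If the copy is active, its record is $(a_0,\dots,a_{t-1})$. Otherwise, it is the previous record followed by $0$. Draw $w_t^s$ from $\kappa_{\mathbf h_t^s}(a_t^s,\cdot)$.

To bound the cost of copy $s$, let $\tau$ be its last active stage, with $\tau=0$ if there is none. Let $\mathbf h:=(a_0,\dots,a_{\tau-1},0,\dots,0)$ have length $T$, and write $\|\mathbf h\|$ for its load. The records of the copy are exactly those that the mark sequence $\mathbf h$ would produce. Thus $\mathbf h$ determines the product law $Q_{\mathbf h}:=\bigotimes_t\nu_{\mathbf h_t^s}$.

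A value of the pair $(\mathbf h,a^s)$ prescribes the nonzero marks of $a^s$. At other stages, it prescribes the nonzero marks of $\mathbf h$ that went to the other copy. By the rule for being active, the latter have load at least $\|\mathbf h\|/2$. Since $p(0)^T\ge1/2$, the probability of this value is at most
$$2^{-\|\mathbf h\|/2}\prod_{t:a_t^s\ne0}p(a_t^s)\le\beta_{\mathbf h}\prod_tp(a_t^s),\qquad\beta_{\mathbf h}:=2^{1-\|\mathbf h\|/2}.$$
Therefore the law $P^s$ of $w^s$ satisfies $P^s\le\sum_{\mathbf h}\beta_{\mathbf h}Q_{\mathbf h}$, where
$$\beta:=\sum_{\mathbf h}\beta_{\mathbf h}=2\Big(1+2l\sum_{k>b}2^{-k/2}\Big)^T\le2(1+5l2^{-b/2})^T\le4.$$

Each $Q_{\mathbf h}$ has zero means. So does $P^s$, because the signs of the marks are uniform. Thus $\sum_{\mathbf h}\beta_{\mathbf h}Q_{\mathbf h}-P^s$ is a nonnegative measure with mass $\beta-1$ and zero means. The expected cost of copy $s$ is consequently at most
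$$\beta V-(\beta-1)V_0\le V_0+4(V-V_0).$$

*Copy 4.* This copy has zero disturbance and cost $V_0$.

Give the copies the weights
$$\alpha_0=\frac1K,\qquad\alpha_1=\frac{2K_1}K,\qquad\alpha_2=\alpha_3=\frac{8l^2}K,\qquad\alpha_4=1-\sum_{s<4}\alpha_s.$$
By construction, $w_t=\sum_s\alpha_s\mathbb E[w_t^s\mid w]$. The control $u_t:=\sum_s\alpha_s\mathbb E[u_t^s\mid w]$ depends only on $w_0,\dots,w_{t-1}$ and produces the state $x_t=\sum_s\alpha_s\mathbb E[x_t^s\mid w]$. By Jensen's inequality, its expected cost is at most
$$V_0+\frac{1+2K_1+64l^2}K(V-V_0)\le V.$$

Finally, fix $\gamma<V^{\rm ad}(\mathbb D)$. The functions $x_t,u_t$ depend only on the adversary's rules before stage $t$, so we may choose those rules recursively. By lower semicontinuity, the supremum in (1) can be taken over a dense sequence in $\mathbb D$. Let $\mu_t$ be the best of its first $n$ terms at $(x_t,u_t)$. For large $n$, monotone convergence shows that the inequality
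$$\mathbb E\Big[\sum_{i<t}r_i(x_i,u_i)+v_t(x_t)\Big]>\gamma$$
passes from $t$ to $t+1$. Hence $V>\gamma$, which proves Theorem 3(a). □

### C. Proof of the Lower Bound

Now let $J\ge24$ be any integer, and put $R:=J^2$. Let $\mathbb D$ consist of the symmetric laws on $\{0,\pm R,\dots,\pm R^J\}$ with variance at most one. Such a law gives $\{\pm R^k\}$ probability $\theta_kR^{-2k}$, where $\sum_k\theta_k\le1$. Let $\mu^k$ be the law with $\theta_k=1$.

We use Lemma 2 with $W=[0,1]^J$, with $Y$ consisting of $0$ and the unit vectors $e_1,\dots,e_J$, and with $D=J$, $\epsilon=J^{-2}$ and an integer $\Lambda=J^{O(1)}$. Phase $i$ has $R^{2J}(2\Lambda)^i$ stages, so the horizon is $J^{O(J)}$.

At each level $k=1,\dots,J$, divide time into *rounds* of $R^{2k}$ stages, and divide each round into $J$ equal *blocks*. For $k\ge2$, a block of level $k$ is a union of rounds of level $k-1$. Define
$$N_k:=(1-1/J)^{k-1}R^{2k}/J,\qquad p_k:=1-(1-R^{-2k})^{N_k}\in\Big[\frac1{4J},\frac1J\Big].$$
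Let $\Phi_k$ be given by Lemma 2, with the rounds of level $k$ as time steps and $\rho_j=(1-p_k)\delta_0+p_k\delta_{e_j}$. This function is monotone and sublinear.

For each round of level $k$, let $X^k_j$ be the maximum of $|w_t|/R^k$ over block $j$. Take an uncontrolled system that stores the disturbances, with terminal cost $\sum_k\Phi_k(X^k)$. This cost is nonnegative, convex and positively homogeneous.

*Adaptive adversary.* At each level, the label of the current round selects one block. At stage $t$, use $\mu^k$ for the smallest $k$ whose selected block contains $t$, and use $\delta_0$ if there is none. By induction over the levels, exactly $N_k$ stages of a selected block of level $k$ use $\mu^k$, whatever the labels are.

Record $y=e_j$ if a value $\pm R^k$ occurs in the selected block $j$, and $y=0$ otherwise. Given the past, $y$ has law $\rho_j$, and $X^k\ge y$. Monotonicity and Lemma 2(a), applied to the process $(y,y)$, give
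$$V^{\rm ad}(\mathbb D)\ge\sum_k(p_k-3\epsilon)\ge\frac18.$$

*Independent adversary.* Fix a level $k$. Let $U_j$ indicate that a value $\pm R^k$ occurs in block $j$. Let $Z_j$ be the sum of $|w_t|/R^k$ over the stages of that block with $|w_t|>R^k$. Then
$$X^k\le R^{-1}\mathbf 1+Z+U.$$
In each round, $\mathbb E\sum_jZ_j\le1/R$. Thus the first two terms contribute at most $2J^{-2}$ to $\mathbb E\Phi_k(X^k)$.

The vectors $U$ of different rounds are independent, with means in $M=[0,1/J]^J$. In Lemma 2(b), we have $B\le1/J$ and $\int h_M\,d\bar\rho\le J^{-2}$. We also have $\frac1J\sum_j\Gamma(\rho_j,\nu_i)\le\bar\theta_{ik}/J$, where $\bar\theta_{ik}$ is the average of $\theta_k$ over phase $i$. Hence
$$\mathbb E\Phi_k(X^k)\le J^{-2}\Big(10+\sum_i\bar\theta_{ik}\Big).$$

Since $\sum_k\bar\theta_{ik}\le1$, summation and homogeneity give $V^{\rm ind}(K\mathbb D)\le11K/J$. This is less than $V^{\rm ad}(\mathbb D)$ when $K<J/88$. Choose $J$ of order $\log T/\log\log T$, and add stages that do not affect the cost. This proves Theorem 3(b). □

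## VI. Application to Inventory Control

The inventory model of [1] has dynamics $x_{t+1}=x_t+u_t-w_t$, bounded orders, and convex holding and backlog costs. It is a convex problem with $l=1$. Demand information is often asymmetric, so it is useful that the reflection in Theorem 2 can be removed in this case.

Under Assumption 2, the proof of (9), applied with $\psi(w)=\pm w$, gives a stochastically largest law $\mu^+$ and a stochastically smallest law $\mu^-$ in $\bar{\mathbb D}$. Each is obtained from one linear program over the cell probabilities. Put $\nu:=(\mu^++\mu^-)/2$, and let $\bar w$ be its mean. A superscript $*$ denotes the image under $w\mapsto\bar w+3(w-\bar w)$.

**Proposition 2.** *Suppose that $l=1$ and Assumption 2 holds. Then every convex problem satisfies*
$$V^{\rm ad}(\mathbb D)\le\tfrac13V^{\rm rob}(M(\mathbb D^*))+\tfrac23V^{\rm sto}(\nu^*)\le V^{\rm ind}(\mathbb D^*).$$

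*Proof.* Let $\mu\in\mathbb D$ have mean $m$, and let $Q$ denote nonincreasing quantile functions. For $s\in(0,1)$,
$$\int_0^s(Q_\mu-m)=(1-s)\int_0^sQ_\mu-s\int_s^1Q_\mu\le(1-s)\int_0^sQ_{\mu^+}-s\int_s^1Q_{\mu^-}.$$

Let $\tau^\pm$ be the upper tail of $\mu^\pm$ with mass $s$. The measure
$$\nu':=\tfrac12\big[\tau^++s(\mu^+-\tau^+)+s\tau^-\big]$$
has mass $s$ and satisfies $\nu'\le\nu$. The right side of the preceding inequality equals $2\int(w-\bar w)\,d\nu'$, which is at most $2\int_0^s(Q_\nu-\bar w)$.

By the quantile criterion [17], $w-m$ is below $2(w'-\bar w)$ in convex order, where $w'\sim\nu$. This gives (2) for $\mathbb D'=\mathbb D^*$, with $\alpha=1/3$ and the law $\nu^*$. □

Thus the cost guaranteed by the ordering policy of [1] is at most the best guarantee for independent demands with three times the spread about $\bar w$. The factor does not depend on the horizon, the ordering capacity, or the number of confidence sets.

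## VII. Conclusion and Future Work

For convex problems with bounded disturbances, a one-stage coupling decides whether the dynamic game can ever cost more than a given model with independent disturbances. Nested confidence sets admit the optimal factor $2l+1$. General scalar ambiguity sets require a factor of order $\log T/\log\log T$ in the worst case.

Our lower bounds store the disturbance history in the state. We leave open whether, for general ambiguity sets, the factor can be bounded in terms of the state dimension alone. The optimal dependence on $l$ in Theorem 3 is also open.
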